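# How Few Particles Suffice for Planning in Partially Observed Linear Dynamical Systems?

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller for a partially observed linear dynamical system (POLDS) with non-Gaussian noise often acts on a particle estimate of the latent state. Du et al. (2021) proved that $\tilde O(T^2\Delta_T^2d\sigma^2\epsilon^{-2}p^{-1})$ particles keep its reward within $\epsilon$ of the reward under exact inference. Here $p$ is the likelihood of the observations, which is typically exponentially small in the horizon $T$. We show that a moment-matching particle filter removes $p$ whenever the observation noise has a density. If this noise has a Gaussian component and the system is strictly stable, then $O(\log^d(T/\epsilon))$ particles suffice in state dimension $d$, for arbitrary sub-Gaussian transition noise. For large $d$ and fixed observation dimension, $d\,e^{O(\sqrt{\log(Td/\epsilon)})}$ particles suffice. Both rates in $T/\epsilon$ are optimal among particle schemes. The analysis needs no mixing or forgetting property of the filter.

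## 1 Introduction

A robot with noisy sensors has to estimate its state before it can choose an action. When the dynamics are linear and the noise is Gaussian, the Kalman filter does this exactly. For other noise distributions, the usual substitute is a set of weighted particles. Any error in the particle estimate changes the action, and through it all later states and rewards.

Du et al. (2021) quantified this effect for independently simulated particles. Their bound is polynomial in the horizon $T$, the inverse accuracy $1/\epsilon$ and an error amplification factor $\Delta_T$. It is also proportional to the inverse likelihood $1/p$ of the observations. With standard Gaussian observation noise in $\mathbb R^m$, every run has $1/p\ge(2\pi)^{mT/2}$, so the bound is exponential even in stable systems. They left open the following question:

**What is the smallest number of particles with which a planner can match the reward of exact inference?**

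**Our Contribution.** We keep the model and the three assumptions of Du et al., and require in addition that the observation noise has a density. We replace random sampling by a deterministic step that preserves moments. In the resulting bounds, $p$ is replaced by the *bandwidth* of a single observation's noise, which is finite for every density.

Suppose the observation noise has a Gaussian component, and let $L$ be of order $\log(Td(1+\Delta_T)/(\epsilon\delta))$, where $\delta$ is the failure probability. We prove the following.

- If the open-loop dynamics are strictly stable, $O(1+(m+L)/d)^d$ particles suffice. Thus $T$, $\Delta_T$ and $1/\epsilon$ enter only through a logarithm. The transition noise may be discrete or degenerate.
- In the same setting, $d\,e^{O(m+\sqrt{mL})}$ particles suffice. This is nearly linear in $d$ and smaller than every power of $T/\epsilon$.
- For linear policies, the polylogarithmic bound extends to detectable open-loop unstable systems, provided both noises are sub-Gaussian and have Gaussian components.
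- The rates $(L/d)^d$ and $e^{\sqrt{mL}}$ are necessary, up to the constants in the base and in the exponent respectively, for the particle schemes defined in Section 4.

**Main Challenge and Analysis Overview.** A Bayes update divides by the likelihood of the new observation, so it can magnify earlier errors. This is usually handled by showing that the filter forgets its past. We instead leave the weights unnormalized and integrate over all observation sequences. The weighted particles then define a probability law on observations and states, and errors from different steps simply add.

Linear dynamics map polynomials to polynomials of the same degree. Consequently, under this law the state has *exactly* its true low-order moments at every time. These moments control the remainder when the distribution of future observations is expanded as a polynomial in the present state. In high dimension we keep only the monomials that matter for future observations. We return to the control problem through the coupling of Du et al.

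**Organization.** Section 2 gives the model and the algorithm. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 lists open problems. The appendix contains the deferred proofs.

### 1.1 Related Work

For planning, Lim et al. (2023) give guarantees for particle beliefs in general POMDPs, with a strong dependence on the planning depth. Tan and Xu (2026) use time-uniform particle bounds in reinforcement learning. Bayraktar et al. (2026) prove rates $N^{-1/2}$ and $N^{-1}$ for $N$ particles in a continuous-time control problem. For inference, Del Moral and Gerber (2026) show under local minorization conditions that $\tilde O(\varrho^{-2}\log T)$ bootstrap particles give accuracy $\varrho$ at all times. All these bounds are polynomial in the inverse accuracy, and a cumulative reward calls for accuracy about $\epsilon/T$ per step.

Moment matching is an established technique. Our reduction step is the recombination of Litterer and Lyons (2012), which Lee and Lyons (2015) apply to filtering. The closest algorithm is the moment filter of Zhao and Sarmavuori (2023), who prove asymptotic exactness and observe fast convergence numerically. Our contribution is the explicit dependence on horizon and accuracy, the choice of moments in high dimension, and the lower bounds.

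Moment matching also yields small approximations of a single Gaussian mixture (Ghosal and van der Vaart, 2001). Ma, Wu and Yang (2024) find the optimal size in one dimension, and Section 4 adapts their low-rank argument. Telescoping the filter error is standard (Del Moral, 2004), and Boyen and Koller (1998) average it over the observations. Smoothing a function and then Taylor expanding it against matched moments is a method from pseudorandomness (Diakonikolas, Kane and Nelson, 2010).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $L^1$ norm, and $\nu(f)=\int f\,d\nu$. A random vector $X$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle u,X-\mathbb EX\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. It has a *Gaussian component* of scale $s>0$ if it is the sum of an $\mathcal N(0,s^2I)$ vector and an arbitrary independent vector.

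**Problem Setup.** The initial state $x_0$ is known, and
$$x_{t+1}=A_tx_t+B_t\hat u_t+\xi_t\in\mathbb R^d,\qquad o_t=C_tx_t+\zeta_t\in\mathbb R^m .$$
The noises $\xi_t\sim\mu_t$ and $\zeta_t\sim\eta_t$ are independent. Their laws and all matrices are known. By rescaling the observations we assume $\|C_t\|\le1$. Put $\Phi_{t,s}=A_{t-1}\cdots A_s$, with $\Phi_{s,s}=I$, and $\bar\xi_t=\xi_t-\mathbb E\xi_t$.

Given a policy $g$, the planner plays $\hat u_t=g(\hat y_t)$, where $\hat y_t$ is its state estimate. The *ideal process* $(x_t^*,o_t^*,u_t^*)$ has the same initial state and noises. It plays $u_t^*=g(\tilde y_t)$ with $\tilde y_t=\mathbb E[x_t^*\mid o^*_{1:t}]$. For a reward function $r_T$, we study
$$\mathrm{Gap}=|r_T(x_{1:T},\hat u_{0:T-1})-r_T(x^*_{1:T},u^*_{0:T-1})| .$$

The effect of the actions can be subtracted. Let $b_0=x_0$ and $b_{t+1}=A_tb_t+B_t\hat u_t+\mathbb E\xi_t$. Then $z_t=x_t-b_t$ and $v_t=o_t-C_tb_t$ satisfy
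$$z_0=0,\qquad z_{t+1}=A_tz_t+\bar\xi_t,\qquad v_t=C_tz_t+\zeta_t. \tag{1}$$

The algorithm uses spaces $\mathcal F_1,\dots,\mathcal F_T$ of continuous functions on $\mathbb R^d$. Each contains the constants and has dimension at most $N$.

We use Richter's theorem (Richter, 1957; see also Bayer and Teichmann, 2006): for a probability measure and an $N$-dimensional space of integrable functions, some nonnegative measure with at most $N$ atoms has the same integrals on that space. Let $\hat\mu_t=\sum_j\omega_{t,j}\delta_{\xi_{t,j}}$ be such a measure for the law of $\bar\xi_t$ and the space $\mathcal F_{t+1}$. These quadrature rules do not depend on the observations and are fixed offline.

> **Algorithm 1: Moment-Matching Particle Filtering for Sequential Planning**
>
> Start with one particle at $0$, of weight $1$. For $t=0,\dots,T-1$:
>
> 1. Set $\hat y_t=b_t+\sum_iw^{(i)}z^{(i)}/\sum_iw^{(i)}$, or $\hat y_t=b_t$ if all weights vanish. Play $\hat u_t=g(\hat y_t)$.
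> 2. Replace the particles by the candidates $A_tz^{(i)}+\xi_{t,j}$, with weights $w^{(i)}\omega_{t,j}$.
> 3. While more than $N$ remain, take $N+1$ of them and find $\gamma\ne0$ with $\sum_i\gamma_if(z^{(i)})=0$ for all $f\in\mathcal F_{t+1}$. Subtract $\gamma\cdot\min_{\gamma_i>0}w^{(i)}/\gamma_i$ from their weights, and delete those of weight zero.
> 4. Observe $o_{t+1}$ and multiply each $w^{(i)}$ by $\eta_{t+1}(v_{t+1}-C_{t+1}z^{(i)})$.

Step 3 uses Gaussian elimination with a fixed pivoting rule. Since $\sum_i\gamma_i=0$, some $\gamma_i$ is positive. The step keeps the weights nonnegative and preserves the integral of every $f\in\mathcal F_{t+1}$.

Candidates can be generated one at a time, so only $O(N)$ particles are ever stored. A time step costs $N$ likelihood evaluations, $N^2$ evaluations of a basis of $\mathcal F_{t+1}$, and $\mathrm{poly}(N)$ exact arithmetic operations.

## 3 Main Results

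### 3.1 Regularity Assumptions

**Assumption 3.1.** Each $\xi_t$ is $\sigma$-sub-Gaussian, where $\sigma>0$.

**Assumption 3.2.** The reward satisfies
$$|r_T(x,u)-r_T(x',u')|\le L_r\Big(\sum_{t=1}^T\|x_t-x_t'\|+\sum_{t=0}^{T-1}\|u_t-u_t'\|\Big).$$

**Assumption 3.3.** Each $\eta_t$ is a density with respect to Lebesgue measure.

The first two assumptions are those of Du et al., who write $1/m$ for our $\sigma^2$. The third excludes discrete observation noise, for which $1/p$ cannot be removed (see the end of Section 4).

**Definition 3.4.** A density $\eta$ has *$\tau$-bandwidth $\omega$* if $\|\eta-\tilde\eta\|_1\le\tau$ for some probability density $\tilde\eta$ whose characteristic function vanishes outside the ball of radius $\omega$.

**Lemma 3.5.** Every density has a finite $\tau$-bandwidth for each $\tau\in(0,1)$. One can take:

1. $\omega=(\sqrt m+2\sqrt{\log(2/\tau)})/s$ for noise in $\mathbb R^m$ with a Gaussian component of scale $s$;
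2. $\omega=O(\log(2/\tau))$ for scalar Student, Cauchy and logistic noise;
3. $\omega=2\sqrt{\mathcal I}/\tau$ if the Fisher information $\mathcal I=4\int\|\nabla\sqrt\eta\|^2$ is finite.

Throughout, $T\ge2$ and $\epsilon,\delta\in(0,1)$. Each theorem below specifies a state scale $\bar\sigma$ and an amplification factor $\Delta$. Given these, we set
$$\tau=\left(\frac{\epsilon\delta^2}{144\,T^4d\,(1+\bar\sigma\Delta)}\right)^2,\qquad L=\log\frac1\tau, \tag{2}$$
and let $\omega$ be a common $\tau$-bandwidth of $\eta_1,\dots,\eta_T$.

Algorithm 1 is deterministic, so probabilities refer to the system noise. In Du et al., by contrast, the budget depends on the realized observations and the probability is over the particles.

### 3.2 Main Result for General Non-linear Policies

**Assumption 3.6.** The policy $g$ is $L_g$-Lipschitz, $\|B_t\|\le C_b$, and $\|\Phi_{t,s}\|\le C_a\rho_a^{t-s-1}$ for all $s<t$.

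This is the growth assumption of Du et al., including the one-step case that their proof uses. Their constants are
$$\Sigma_a=1+C_a\sum_{j=0}^{T-2}\rho_a^j,\qquad \Sigma_{ab}=\sum_{j=0}^{T-2}(C_a+C_bL_g)^j,$$
$$\Delta_T=L_rL_g\Sigma_a(1+C_b\Sigma_a)(1+L_gC_b\Sigma_{ab}).$$

**Theorem 3.7.** Under Assumptions 3.1–3.3 and 3.6, let $\Delta=\Delta_T$, $\bar\sigma=\sigma\Sigma_a$ and $\kappa=\Sigma_a(1+\bar\sigma\omega)$. Let $n$ be the least even integer with
$$n\ge41\kappa^2+d+L, \tag{3}$$
and let each $\mathcal F_t$ be the space of polynomials of degree at most $n$. Then Algorithm 1 uses $N=\binom{n+d}{d}$ particles, and $\mathrm{Gap}\le\epsilon$ with probability at least $1-\delta$.

When $d$ is large and $\rho_a<1$, most of these moments are unnecessary. Put $q=\max(\rho_a,1/2)^{1/4}$ and $\bar C=1+2C_a$, so that $\|\Phi_{t+j,t}\|\le\bar Cq^{4j}$ for all $j\ge0$. With $j$ ranging over $0,\dots,T-t$, define
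$$\ell_{t,j}(z)=C_{t+j}\Phi_{t+j,t}z,\qquad |z|_t=\max_jq^{-2j}\|\ell_{t,j}(z)\|,\qquad [z]_t=\max_jq^{-2j}\|\Phi_{t+j,t}z\|.$$
Give each coordinate of $\ell_{t,j}$ the degree $j+1$. Let $\mathcal V_t^n$ be spanned by the products of an affine function of $z$ with a monomial in these coordinates of total degree at most $n$.

**Theorem 3.8.** Under Assumptions 3.1–3.3 and 3.6 with $\rho_a<1$, let $\Delta=\Delta_T$, $\bar\sigma=\bar C\sigma/(1-q)$, and
$$k=\left\lceil\frac{220\,\bar\sigma^2\omega^2}{(1-q)^2}+m+L+\frac1{1-q}\right\rceil,\qquad n=\left\lceil\frac{3k}{1-q}\right\rceil .$$
Let $\mathcal F_t$ be spanned by $\mathcal V_t^n$, $|z|_t^{2k}$ and $[z]_t^2$. Then Algorithm 1 uses
$$N\le2+(d+1)\,e^{\pi\sqrt{2mn/3}}$$
particles, and $\mathrm{Gap}\le\epsilon$ with probability at least $1-\delta$.

Lemma 3.5 and the inequality $\binom{n+d}d\le(e(1+n/d))^d$ give the following.

**Corollary 3.9.** In the setting of Theorem 3.8, suppose each $\zeta_t$ has a Gaussian component of scale $s$. Then it suffices to take
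$$N\le\min\left\{\Big(C\Big(1+\frac{m+L}d\Big)\Big)^d,\ \ d\,e^{C(m+\sqrt{mL})}\right\},$$
where $C$ depends only on $\sigma/s$, $C_a$ and $\rho_a$.

Fix the constants in the assumptions. If $C_a+C_bL_g\le1$, as in the stable case of Du et al., then $L=O(\log(Td/(\epsilon\delta)))$. Without that condition $\Delta_T$ may be exponential, but $L=O(T+\log(d/(\epsilon\delta)))$, so $N$ is still polynomial in $T$ for fixed $d$. Theorem 3.7 also gives a polynomial bound for fixed $d$ when $\rho_a=1$.

### 3.3 Main Result for Linear Policies

We now drop the growth condition on $\Phi_{t,s}$.

**Assumption 3.10.** The policy is $g(x)=Gx$, and $\|A_t\|\le C_a$. Each $\xi_t$ has a density and each $\zeta_t$ is sub-Gaussian. For some matrices $K_t$, the linear observer
$$c_1=0,\qquad c_{t+1}=A_tc_t+K_t(v_t-C_tc_t-\mathbb E\zeta_t)$$
has $\bar\sigma$-sub-Gaussian errors $z_t-c_t$ for all $t\le T$.

The observer appears only in the analysis. Put
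$$H_T=\max_{t\le T}\sum_{s=1}^{t-1}\big\|(A_{t-1}+B_{t-1}G)\cdots(A_{s+1}+B_{s+1}G)\,B_sG\big\| .$$

**Theorem 3.11.** Under Assumptions 3.1–3.3 and 3.10, let $\Delta=L_r(H_T+\|G\|(1+H_T))$. Let $\omega$ be a $\tau$-bandwidth of all the $\eta_t$ and $\mu_t$. Then the conclusion of Theorem 3.7 holds with $\kappa=1+(1+C_a)\bar\sigma\omega$.

**Corollary 3.12.** Fix $L_r$, $G$ and a time-invariant system with $(A,C)$ detectable. Suppose both noises are sub-Gaussian and have Gaussian components. If $A+BG$ has spectral radius at most $1$, then $O(\log^d(T/(\epsilon\delta)))$ particles suffice. For arbitrary $G$, $O((T+\log(1/(\epsilon\delta)))^d)$ particles suffice.

*Proof.* Detectability gives $K$ such that $A-KC$ has spectral radius below $1$, so $\bar\sigma=O(1)$. The quantity $H_T$ is polynomial in $T$ in the first case and at most exponential in the second. Apply Theorem 3.11 and Lemma 3.5. ∎

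### 3.4 Proof of Main Results

Let $e_t=\hat y_t-b_t-\mathbb E[z_t\mid v_{1:t}]$ be the inference error. Note that $e_0=0$.

**Lemma 3.13.** In each of the three theorems, $\mathrm{Gap}\le T\Delta\max_{t<T}\|e_t\|$.

Fix $t$ and write $v=v_{1:t}$. Let $\hat\pi_v=\sum_iw^{(i)}\delta_{z^{(i)}}$ be the unnormalized particle measure after observing $v$. Let $\pi_v$ be the exact unnormalized posterior, so that $dv\,\pi_v(dz)$ is the law of $(v_{1:t},z_t)$.

In Theorems 3.7 and 3.8, set $K_t=0$ and $c_t=0$. There $z_t=\sum_{s<t}\Phi_{t,s+1}\bar\xi_s$ is $\sigma\Sigma_a$-sub-Gaussian, and $\sigma\Sigma_a\le\bar\sigma$. So in all three theorems $z_t-c_t$ is centered and $\bar\sigma$-sub-Gaussian.

**Lemma 3.14 (Particle Approximation).** Let $\theta=4T\sqrt\tau$ and $S=d\bar\sigma$. In each of the three theorems, for $1\le t\le T$,
$$\int|\hat\pi_v(1)-\pi_v(1)|\,dv\le\theta,\qquad\int\|\hat\pi_v(z-c_t)-\pi_v(z-c_t)\|\,dv\le\theta S .$$

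Both lemmas are proved in Appendix B.

*Proof of Theorems 3.7, 3.8 and 3.11.* Write $Z=\pi_v(1)$ and $M=\pi_v(z-c_t)$, and define $\hat Z,\hat M$ in the same way from $\hat\pi_v$. The density of $v$ is $Z$, and $\mathbb E\|M/Z\|\le\mathbb E\|z_t-c_t\|\le S$.

Let $U=3T/\delta$. By Lemma 3.14, Markov's inequality and a union bound, with probability at least $1-\delta$ we have, for all $t$,
$$|\hat Z/Z-1|\le U\theta\le\tfrac12,\qquad\|\hat M-M\|/Z\le U\theta S,\qquad\|M\|/Z\le US .$$
On this event $\hat Z\ge Z/2>0$, and by (2),
$$\|e_t\|=\left\|\frac{\hat M-M}{\hat Z}+\frac MZ\cdot\frac{Z-\hat Z}{\hat Z}\right\|\le4U^2\theta S=\frac{\epsilon\bar\sigma}{T(1+\bar\sigma\Delta)} .$$
Lemma 3.13 gives $\mathrm{Gap}\le\epsilon$.

It remains to bound $\dim\mathcal V_t^n$. There are at most $m$ variables of each degree. So for every $x>0$, the number of monomials of degree at most $n$ is at most
$$e^{xn}\prod_{j\ge1}(1-e^{-xj})^{-m}=\exp\Big(xn+m\sum_{r\ge1}\frac1{r(e^{xr}-1)}\Big)\le\exp\Big(xn+\frac{m\pi^2}{6x}\Big).$$
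Minimizing over $x$ gives $e^{\pi\sqrt{2mn/3}}$. The affine factor multiplies this by $d+1$. ∎

## 4 Lower Bound

A lower bound has to restrict how particles are placed. Otherwise, one particle placed at the exact posterior mean would suffice.

**Definition 4.1.** An *$N$-particle scheme* holds at most $N$ particles with nonnegative weights before $o_t$ is revealed. It multiplies the weights by the likelihood of $o_t$ and uses the weighted mean as $\hat y_t$. The particles are obtained as follows.

1. If $\mu_{t-1}$ is not a point mass, the particles and weights, not all zero, may be any randomized function of the past observations and actions.
2. If $\mu_{t-1}$ is a point mass, the previous particles follow the deterministic dynamics and keep their weights.

Algorithm 1 and the algorithm of Du et al. are such schemes. The instance in part (a) below has no deterministic steps, so that part also covers bootstrap filters with any resampling rule.

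**Theorem 4.2.** Let $\epsilon,\delta\le1/20$ and $L_0=\log(T/\max(\epsilon,\delta))$. There are instances with standard Gaussian observation noise, $\sigma=L_r=L_g=1$, $C_a=\rho_a=1/2$ and $B_t=0$, on which every $N$-particle scheme with $\Pr[\mathrm{Gap}\le\epsilon]\ge1-\delta$ obeys the following bounds.

- **(a)** For every $d$, an instance with $m=d$ requires $N\ge(1+\lfloor L_0/(3520d)\rfloor)^d$.
- **(b)** For every $m$, let $J=\lfloor\sqrt{L_0/(1056m)}\rfloor$. If $1\le J<T$, an instance with $d=mJ$ requires $N\ge2^{mJ}=e^{\Omega(\sqrt{mL_0})}$.

Take $\delta=\epsilon$ and compare with Corollary 3.9. The optimal $N$ satisfies $N^{1/d}=\Theta(1+L_0/d)$ on the instances in (a), and $\log N=\Theta(\sqrt{mL_0})$ on those in (b).

We begin with a single inference problem. Let $X,\zeta\sim\mathcal N(0,I_d)$ be independent, and let $Y=\Gamma X+\zeta$, where $\Gamma$ is diagonal with entries in $(0,1]$. Put $\beta=\Gamma^2(I+\Gamma^2)^{-1}\preceq I/2$. Given $N$ fixed particles $X_i$ with weights $w_i$, let $\hat X(y)$ be their mean after reweighting by the likelihood of $Y=y$.

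**Lemma 4.3.** Let $\Lambda\ge1$ and $\lambda=e^{-22\Lambda}$. Suppose $\mathcal A\subset\mathbb R^d$ satisfies $N<|\mathcal A|\le e^\Lambda$ and $\|a\|^2\le\Lambda$ for all $a\in\mathcal A$. Suppose also that the matrix
$$\mathcal K=\big(e^{-\langle\beta(a-a'),\,a-a'\rangle/2}\big)_{a,a'\in\mathcal A}$$
has least eigenvalue at least $e^{-\Lambda}$. Then $\Pr[\|\hat X(Y)-\mathbb E[X\mid Y]\|>\lambda]>\lambda$.

*Proof.* Define
$$\psi(y)=\log\sum_iw_ie^{\langle\Gamma X_i,y\rangle-\|\Gamma X_i\|^2/2},\qquad h(y)=\psi(y)-\tfrac12\langle\beta y,y\rangle .$$
The function $\psi$ is convex, and $\nabla h(y)=\Gamma(\hat X(y)-\mathbb E[X\mid Y=y])$. If the claim fails, then $\Pr[\|\nabla h(Y)\|>\lambda]\le\lambda$.

The covariance of $Y$ is at least $I$. A change of measure and Cauchy–Schwarz therefore give, for every $u$,
$$\Pr[\|\nabla h(Y+u)\|>\lambda]\le\sqrt\lambda\,e^{\|u\|^2/2}.$$
Let $R=\lceil e^{5\Lambda}\rceil$. Consider the shifts $u=(l/R)(a+a')$ with $0\le l\le R$ and $a,a'\in\mathcal A$. There are at most $3e^{7\Lambda}$ of them, and each has $\|u\|^2\le4\Lambda$. Since $3e^{9\Lambda}\sqrt\lambda<1$, some $y$ satisfies $\|\nabla h(y+u)\|\le\lambda$ for all these shifts.

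Fix $u=a+a'$. By convexity, $\psi(y+u)-\psi(y)$ lies between the left and right $R$-step Riemann sums of its derivative along the segment. For the quadratic $\frac12\langle\beta y,y\rangle$, these sums differ from the true increment by $\langle\beta u,u\rangle/(2R)$. Hence
$$|h(y+u)-h(y)|\le\lambda\|u\|+\frac{\langle\beta u,u\rangle}{2R}\le2\sqrt\Lambda\,e^{-22\Lambda}+\Lambda e^{-5\Lambda}\le e^{-4\Lambda}.$$

Let $\mathcal K'_{a,a'}=\mathcal K_{a,a'}\,e^{h(y+a+a')-h(y)}$. Then $\|\mathcal K'-\mathcal K\|\le2|\mathcal A|e^{-4\Lambda}<e^{-\Lambda}$, so $\mathcal K'$ is invertible.

On the other hand, the terms $\langle\beta a,a'\rangle$ cancel in the exponent of $\mathcal K'_{a,a'}$. So $\mathcal K'$ is a row and column rescaling of $(e^{\psi(y+a+a')})_{a,a'}$. That matrix has rank at most $N<|\mathcal A|$, a contradiction. ∎

*Proof of Theorem 4.2.* **The instance.** Let $d=mJ$, with $J=1$ in part (a). Take $x_0=0$, $B_t=0$ and $g(x)=x$. With $j=t\bmod(J+1)$, the transitions are:

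- if $j=0$, then $A_t=0$ and $\xi_t\sim\mathcal N(0,I_d)$;
- if $0<j<J$, then $A_t=I/2$ and $\xi_t=0$;
- if $j=J$, then $A_t=0$ and $\xi_t$ is uniform on $\{\pm1\}^d$.

The matrix $C_t$ reads the $j$-th block of $m$ coordinates if $j\ge1$, and is zero if $j=0$.

There are $P=\lfloor T/(J+1)\rfloor\ge1$ complete periods. Let $t_i=i(J+1)-1$, and let $\chi(x)=x/(1+|x|)$ act coordinatewise. The reward
$$r_T=d^{-1/2}\sum_{i=1}^P\langle\chi(u_{t_i}),\chi(x_{t_i+1})\rangle$$
satisfies Assumption 3.2 with $L_r=1$.

Each period draws a fresh Gaussian $X$ and reveals $Y=\Gamma X+\zeta$, where $\Gamma$ equals $2^{1-j}$ on block $j$. The scheme's particles for this period are independent of $(X,Y)$. The two actions at time $t_i$ are $2^{1-J}\hat X(Y)$ and $2^{1-J}\mathbb E[X\mid Y]$.

**The grids.** In (a), let $n=\lfloor L_0/(3520d)\rfloor$. We may assume $n\ge1$. Take $\mathcal A=n^{-1/2}\{0,\dots,n\}^d$ and $\Lambda=10dn$. Then $\mathcal K$ is the $d$-th tensor power of $(e^{-(l-l')^2/(4n)})_{l,l'}$. The quadratic form of this factor is
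$$\int_{\mathbb R}\Big|\sum_l\gamma_le^{\mathrm ilx}\Big|^2\sqrt{n/\pi}\,e^{-nx^2}dx\ \ge\ e^{-10n}\|\gamma\|^2,$$
as one sees by restricting the integral to $[-\pi,\pi]$.

In (b), take $\mathcal A=\{0,1\}^d$ and $\Lambda=3mJ^2$. Now $\mathcal K$ is a tensor product of $2\times2$ matrices. On block $j$, the entries of $\beta$ equal some $\beta_j\ge4^{1-j}/2$. Each factor from that block has least eigenvalue $1-e^{-\beta_j/2}\ge\beta_j/4\ge e^{-3j}$.

In both cases $J\le d\le\Lambda$ and $L_0\ge352\Lambda$. Suppose that $N<|\mathcal A|$. Then all hypotheses of Lemma 4.3 hold.

**From inference error to reward.** Condition on the history before period $i$. By Lemma 4.3 and Markov's inequality, with probability at least $\lambda/2$ we have both
$$\|\hat u_{t_i}-u^*_{t_i}\|>2^{1-J}\lambda\qquad\text{and}\qquad\|u^*_{t_i}\|\le\sqrt{2d/\lambda}.$$
The actions then differ by at least $\lambda^2$ in some coordinate. Within distance $1$ of that coordinate of $u_{t_i}^*$, we have $\chi'\ge\lambda/(8d)$. So $V_i=(\chi(\hat u_{t_i})-\chi(u^*_{t_i}))/(2\sqrt d)$ has norm at least $\lambda^3/(16d^{3/2})\ge\lambda^4$.

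It follows that the number $W$ of periods with $\|V_i\|\ge\lambda^4$ stochastically dominates $\mathrm{Bin}(P,\lambda/2)$.

The two processes have the same states, so $\mathrm{Gap}=|\sum_i\langle V_i,x_{t_i+1}\rangle|$. The signs $x_{t_i+1}$ affect no observation and are independent of all the $V_i$. The Paley–Zygmund inequality for Rademacher sums gives, on the event $W\ge1$,
$$\Pr\big[\mathrm{Gap}>\tfrac12\lambda^4\sqrt W\ \big|\ V_{1:P}\big]\ge3/16 .$$

Since $e^{L_0}\ge\lambda^{-16}$, one of two cases holds.

- If $\max(\epsilon,\delta)\le\lambda^5$, then $\mathrm{Gap}>\lambda^4/2>\epsilon$ with probability at least $3\lambda/32>\delta$.
- If $T\ge\lambda^{-11}$, then $P\ge\lambda^{-10}$. By Chebyshev's inequality, $W\ge P\lambda/4\ge\lambda^{-8}$ with probability at least $1/2$. So $\mathrm{Gap}>1/2$ with probability at least $3/32>\delta$.

Both cases contradict the guarantee. Hence $N\ge|\mathcal A|$. ∎

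Finally, Assumption 3.3 cannot simply be dropped. Let $\xi_0$ be uniform on $M$ points of $[-1,1]$. Observe $x_1$ exactly and observe nothing afterwards. Then $p=1/M$, and any $N$-particle scheme loses all its weight with probability at least $1-Np$.

## 5 Conclusion

For strictly stable systems whose observation noise has a Gaussian component, the worst-case particle complexity of planning in fixed dimension is $\Theta(\log^d(T/\epsilon))$. For fixed observation dimension, it is at most nearly linear in $d$ and subpolynomial in $T/\epsilon$. Two questions remain.

**Rough Observation Noise.** Under finite Fisher information alone, Theorem 3.7 gives a polynomial bound for stable systems of fixed dimension. Its exponent is large, and we do not know the optimal one.

**Finite Precision.** We assume exact arithmetic and exact quadrature rules for the known transition noise. We do not bound the offline cost of finding these rules, which depends on how the noise is specified. A bit-complexity analysis would be useful.

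# Appendix

## A Probability Tools

**Lemma A.1.** If $X\in\mathbb R^r$ is centered and $\sigma$-sub-Gaussian, then $\mathbb E\|X\|^n\le2^{r/2}(2n\sigma^2/e)^{n/2}$ for all $n\ge1$.

*Proof.* For an independent standard Gaussian vector $Y$,
$$\mathbb Ee^{\|X\|^2/(4\sigma^2)}=\mathbb Ee^{\langle Y,X\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|Y\|^2/4}=2^{r/2}.$$
Now use $\sup_{x\ge0}x^{n/2}e^{-x/(4\sigma^2)}=(2n\sigma^2/e)^{n/2}$. ∎

**Lemma A.2.** Let $X_1,\dots,X_r$ be independent, with densities of $\tau$-bandwidth $\omega$. Let $H$ be a bounded measurable function with values in a Euclidean space, and set $\Psi(u)=\mathbb EH(u_1+X_1,\dots,u_r+X_r)$. There is a smooth $\tilde\Psi$ with $\|\Psi-\tilde\Psi\|_\infty\le r\tau\|H\|_\infty$ and
$$\|\partial_{w_1}^{\alpha_1}\cdots\partial_{w_r}^{\alpha_r}\tilde\Psi\|_\infty\le\|H\|_\infty\prod_j(\omega\|w_j\|)^{\alpha_j}.$$
Here $\partial_{w_j}$ differentiates the $j$-th argument in the direction $w_j$. In particular, the $n$-th derivative of $\tilde\Psi$ along $(w_1,\dots,w_r)$ has norm at most $\|H\|_\infty(\omega\sum_j\|w_j\|)^n$.

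*Proof.* Define $\tilde\Psi$ by replacing each density with its approximant from Definition 3.4. The product density changes by at most $r\tau$ in $L^1$.

Bernstein's inequality (Nikol'skii, 1975, §3.2) states that $\|\partial_wf\|_1\le\omega\|w\|\|f\|_1$ whenever the Fourier transform of $f\in L^1$ vanishes outside the ball of radius $\omega$. Apply it repeatedly to the approximants, on which all the derivatives fall. The last claim follows from the multinomial theorem. ∎

*Proof of Lemma 3.5.* Let $f=\sqrt\eta$ and let $\hat f$ be its unitary Fourier transform, so that $|\hat f|^2$ is a probability density. Let $\varrho^2$ be its mass outside the ball of radius $\omega/2$. Let $f_0$ be the inverse transform of the restriction of $\hat f$ to that ball, normalized in $L^2$.

The function $f_0$ is real. So $\tilde\eta=f_0^2$ is a density, and its Fourier transform vanishes outside the ball of radius $\omega$. Since $\langle f,f_0\rangle=\sqrt{1-\varrho^2}$,
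$$\|\eta-\tilde\eta\|_1\le\|f-f_0\|_{L^2}\|f+f_0\|_{L^2}=2\varrho .$$
This tends to zero as $\omega\to\infty$, which proves the first claim. The three special cases follow by bounding $\varrho$.

1. For $\mathcal N(0,s^2I)$, the density $|\hat f|^2$ is that of $\mathcal N(0,I/(4s^2))$. Gaussian concentration gives $\varrho^2\le e^{-(s\omega-\sqrt m)^2/2}=\tau^2/4$. Convolving both $\eta$ and $\tilde\eta$ with any probability law preserves the conditions of Definition 3.4.
2. For these densities, $f$ is analytic in a horizontal strip and has bounded $L^2$ norms on the lines in that strip. By the Paley–Wiener theorem, $\int|\hat f(x)|^2e^{c|x|}dx<\infty$ for some $c>0$. So $\varrho$ decays exponentially in $\omega$.
3. Plancherel's identity and Markov's inequality give $\varrho^2\le\mathcal I/\omega^2$. ∎

## B Proof of Main Result

Sections B.1–B.3 prove Lemma 3.14, and Section B.4 proves Lemma 3.13.

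### B.1 Decomposition of the Error

Let $\nu_s$ be the unnormalized particle measure for time $s$, after Step 3 and before Step 4. It is a measurable function of $v_{1:s-1}$. Let $\nu_1^\circ$ be the law of $\bar\xi_0$, and define one exact step from $\nu_s$ by
$$\nu^\circ_{s+1}(f)=\int\nu_s(dz)\,\eta_s(v_s-C_sz)\,\mathbb Ef(A_sz+\bar\xi_s).$$

Let $\mathcal P_s$ denote $\mathcal F_s$ in Theorems 3.7 and 3.11, and $\mathcal V_s^n$ in Theorem 3.8. This space is invariant under translations of $z$, because translating a monomial produces only its divisors. Hence $\hat\mu_{s-1}$ integrates $f(A_{s-1}z+\cdot)$ exactly for every $f\in\mathcal P_s$ and every $z$. Step 3 preserves the integral of $f$, so
$$\nu_s(f)=\nu_s^\circ(f)\qquad\text{for all }f\in\mathcal P_s\text{ and all }v_{1:s-1}. \tag{4}$$

Define the measures $Q_s=dv_{1:s-1}\,\nu_s(dz)$ and $Q_s^\circ=dv_{1:s-1}\,\nu_s^\circ(dz)$. They are probability measures, by induction from (4) with $f=1$ and from $\int\eta_s=1$.

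For a test function $\varphi(v_{1:t},z_t)$ and $s\le t$, let $F_s(v_{1:s-1},z)$ be the expectation of $\varphi$ when system (1) is started from $z_s=z$, with $v_{1:s-1}$ held fixed.

**Lemma B.1.** Suppose that for each $s\le t$ and each $v_{1:s-1}$ there is $f\in\mathcal P_s$ with $|F_s-f|\le E_s$ for all $z$, where $E_s(v_{1:s-1},z)$ is measurable. If each $F_s$ is integrable under $Q_s$ and $Q_s^\circ$, then
$$\left|\int(\hat\pi_v-\pi_v)(\varphi(v,\cdot))\,dv\right|\le\sum_{s=1}^t(Q_s+Q_s^\circ)(E_s).$$

*Proof.* The integral equals $Q_t(F_t)-Q_1^\circ(F_1)$. The Markov property gives $Q^\circ_{s+1}(F_{s+1})=Q_s(F_s)$, so the integral equals $\sum_s(Q_s-Q_s^\circ)(F_s)$. For each $v_{1:s-1}$, (4) gives $|(\nu_s-\nu_s^\circ)(F_s)|\le(\nu_s+\nu_s^\circ)(E_s)$. Integrate over $v_{1:s-1}$. ∎

The same proof allows complex-valued $\varphi$ and complex linear combinations $f$ of elements of $\mathcal P_s$.

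### B.2 Particle Approximation for Theorems 3.7 and 3.11

**Lemma B.2.** For every $s$ and every polynomial $f$ of degree at most $n$,
$$Q_s(f(z-c_s))=Q_s^\circ(f(z-c_s))=\mathbb Ef(z_s-c_s).$$

*Proof.* Since $c_s$ depends only on $v_{1:s-1}$, the first equality follows from (4). The second holds for $s=1$ by definition.

For the induction step, substitute $v_s=C_sz+\zeta_s$ in the definition of $Q^\circ_{s+1}$. This gives $Q_{s+1}^\circ(f(z-c_{s+1}))=Q_s(f_1(z-c_s))$, where
$$f_1(u)=\mathbb Ef\big((A_s-K_sC_s)u+\bar\xi_s-K_s(\zeta_s-\mathbb E\zeta_s)\big).$$
The last term is absent when $K_s=0$. The function $f_1$ is again a polynomial of degree at most $n$, and $\mathbb Ef_1(z_s-c_s)=\mathbb Ef(z_{s+1}-c_{s+1})$. This completes the induction.

Integrability at each step follows by first applying the argument to the nonnegative polynomial $1+\|u\|^n$. ∎

Fix a coordinate $l$, a frequency $0\le\lambda\le1/\bar\sigma$, and a measurable complex function $h$ with $|h|\le1$. Take $\varphi(v,z)=h(v)e^{\mathrm i\lambda z_l}$.

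**Claim.** For fixed $v_{1:s-1}$, the function $F_s$ is uniformly within $T\tau$ of a smooth function whose $n$-th derivative along any $u$ has modulus at most $(\kappa\|u\|/\bar\sigma)^n$.

*Proof for Theorem 3.7.* Starting from $z_s=z$, write $z_r=\Phi_{r,s}z+W_r$ for $r\ge s$. The vectors $W_r$ do not depend on $z$ and are independent of the observation noise. Therefore
$$F_s=e^{\mathrm i\lambda(\Phi_{t,s}z)_l}\,\mathbb EH\big((C_r\Phi_{r,s}z+\zeta_r)_{r=s}^t\big),$$
where
$$H(w)=\mathbb E\big[h(v_{1:s-1},(w_r+C_rW_r)_{r=s}^t)\,e^{\mathrm i\lambda(W_t)_l}\big],\qquad|H|\le1 .$$
Apply Lemma A.2 and the Leibniz rule. Since $\sum_{r=s}^t\|\Phi_{r,s}\|\le\Sigma_a$, the derivative of the approximant is at most $((\lambda+\omega)\Sigma_a\|u\|)^n$. Finally, $(\lambda+\omega)\Sigma_a\le\kappa/\bar\sigma$.

*Proof for Theorem 3.11.* For $s<t$,
$$F_s=\mathbb EF_{s+1}(v_{1:s-1},\,C_sz+\zeta_s,\,A_sz+\bar\xi_s),\qquad|F_{s+1}|\le1 .$$
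Lemma A.2, applied to $\zeta_s$ and $\bar\xi_s$, gives error $2\tau\le T\tau$ and derivative bound $((1+C_a)\omega\|u\|)^n$. For $s=t$, the preceding argument gives the bound $((\lambda+\omega)\|u\|)^n$. Both are at most $(\kappa\|u\|/\bar\sigma)^n$. ∎

Taylor expansion of the approximant at $c_s$ shows that Lemma B.1 applies with
$$E_s=T\tau+\frac{(\kappa\|z-c_s\|/\bar\sigma)^n}{n!}.$$
Since $n$ is even, this is a polynomial of degree $n$ in $z-c_s$. Lemmas B.2 and A.1, the bound $n!\ge(n/e)^n$ and condition (3) give
$$Q_s(E_s)=Q_s^\circ(E_s)\le T\tau+2^{d/2}\Big(\frac{2e\kappa^2}n\Big)^{n/2}\le T\tau+2^{d/2}e^{-n}\le2T\tau .$$
Taking the supremum over $h$, which also absorbs the phase $e^{-\mathrm i\lambda(c_t)_l}$, we obtain
$$\int\big|(\hat\pi_v-\pi_v)\big(e^{\mathrm i\lambda(z-c_t)_l}\big)\big|\,dv\le4T^2\tau. \tag{5}$$
The case $\lambda=0$ gives the first inequality of Lemma 3.14, because $4T^2\tau\le\theta$.

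For the second inequality, take $\lambda=2T\sqrt\tau/\bar\sigma$ and use $|x-\sin(\lambda x)/\lambda|\le\lambda x^2/2$. By Lemma B.2, $(z-c_t)_l$ has second moment at most $\bar\sigma^2$ under both $dv\,\hat\pi_v$ and $dv\,\pi_v$. So (5) yields
$$\int|(\hat\pi_v-\pi_v)((z-c_t)_l)|\,dv\le\frac{4T^2\tau}\lambda+\lambda\bar\sigma^2=\theta\bar\sigma .$$
Summing over the $d$ coordinates proves Lemma 3.14 for these two theorems. ∎

### B.3 Particle Approximation for Theorem 3.8

The dynamics do not preserve the spaces $\mathcal V_s^n$, so Lemma B.2 is unavailable. The two extra functions in $\mathcal F_s$ take its place.

**Lemma B.3.** Let $R=2\bar\sigma\sqrt k$. For $Q\in\{Q_s,Q_s^\circ\}$, we have $Q(|z|_s^{2k})\le R^{2k}$ and $Q([z]_s^2)\le d\bar\sigma^2$.

*Proof.* The vector $\ell_{s,j}(\bar\xi_{s-1})\in\mathbb R^m$ is $\bar Cq^{4j}\sigma$-sub-Gaussian. By Lemma A.1 and $k\ge m+1/(1-q)$,
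$$\mathbb E|\bar\xi_{s-1}|_s^{2k}\le2^{m/2}\Big(\frac{4k\bar C^2\sigma^2}e\Big)^k\sum_{j\ge0}q^{4jk}\le(2\bar C\sigma\sqrt k)^{2k}=((1-q)R)^{2k}.$$
Also $[z]_s\le\bar C\|z\|$, so $\mathbb E[\bar\xi_{s-1}]_s^2\le(1-q)^2d\bar\sigma^2$. The rule $\hat\mu_{s-1}$ has the same two integrals. This proves the case $s=1$.

By their definitions, the two seminorms contract:
$$|A_sz|_{s+1}\le q|z|_s,\qquad[A_sz]_{s+1}\le q[z]_s .$$
The state marginal of $Q_{s+1}^\circ$ is the law of $A_sz+\bar\xi_s$, with $z$ drawn independently from $Q_s$. Minkowski's inequality bounds the $L^{2k}$ norm of $|\cdot|_{s+1}$ under this law by $qR+(1-q)R=R$. It gives the second bound in the same way.

The candidates of Step 2, integrated over the observations, have the same description with noise law $\hat\mu_s$. They therefore satisfy both bounds, and Step 3 preserves both integrals. This proves the claim for $Q_{s+1}$. ∎

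Let $h=(h_0,h_1)$ be a measurable function of $v$ with values in the unit ball of $\mathbb R\times\mathbb R^d$. Take $\varphi(v,z)=\langle h(v),(1,z/S)\rangle$. With $W_r$ as in Section B.2,
$$F_s=\big\langle\Psi\big((\ell_{s,j}(z))_{j=0}^{t-s}\big),\ (1,\Phi_{t,s}z/S)\big\rangle,\qquad\Psi(u)=\mathbb EH\big((u_j+\zeta_{s+j})_j\big).$$
Here $H(w)=\mathbb E\,(h_0+\langle h_1,W_t\rangle/S,\ h_1)$, with $h$ evaluated at $(v_{1:s-1},(w_j+C_{s+j}W_{s+j})_j)$. Since $W_t$ is centered and $\bar\sigma$-sub-Gaussian, $\|H\|_\infty\le1+\mathbb E\|W_t\|/S\le2$. Lemma B.3 shows that $F_s$ is integrable.

Take $\tilde\Psi$ from Lemma A.2 and expand it at $0$ through order $k-1$. The terms are
$$\mathcal T_\alpha(u)=\Big(\prod_j\frac{\partial_{u_j}^{\alpha_j}}{\alpha_j!}\Big)\tilde\Psi(0),\qquad\sum_j\alpha_j<k .$$
Each $\mathcal T_\alpha$ is a polynomial, homogeneous of degree $\alpha_j$ in $u_j$. Keep the terms with $\sum_j(j+1)\alpha_j\le n$. Substituting their sum for $\Psi$ in the formula for $F_s$ gives a function $f\in\mathcal V_s^n$.

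Put $x=|z|_s$ and $\Omega=\omega/(1-q)$. For $u_j=\ell_{s,j}(z)$ we have $\|u_j\|\le q^{2j}x$. So the Taylor remainder is at most $2(\Omega x)^k/k!$.

A discarded term has $\sum_jj\alpha_j>n-k\ge2k/(1-q)$. Since $q^{1/(1-q)}\le1/e$, it satisfies
$$\|\mathcal T_\alpha(u)\|\le2e^{-2k}\prod_j\frac{(\omega q^jx)^{\alpha_j}}{\alpha_j!}.$$
Summing these terms by the multinomial theorem gives $|F_s-f|\le E_s$, where
$$E_s=2\,\|(1,\Phi_{t,s}z/S)\|\;\mathcal B(|z|_s),\qquad\mathcal B(x)=T\tau+\frac{(\Omega x)^k}{k!}+e^{-2k}\sum_{r<k}\frac{(\Omega x)^r}{r!}.$$

Let $Q\in\{Q_s,Q_s^\circ\}$. Since $\|\Phi_{t,s}z\|\le[z]_s$, Lemma B.3 bounds the $L^2(Q)$ norm of $(1,\Phi_{t,s}z/S)$ by $\sqrt2$.

The polynomial $\mathcal B$ has degree $k$ and nonnegative coefficients. By Lemma B.3 and Minkowski's inequality, $\mathcal B(|z|_s)$ has $L^2(Q)$ norm at most $\mathcal B(R)$.

As $220>4e^4$, the choice of $k$ gives $\Omega R\le k/e^2$. Together with $k\ge L$, this yields
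$$\mathcal B(R)\le T\tau+2e^{-k}\le2T\tau .$$
By Cauchy–Schwarz and Lemma B.1,
$$\left|\int(\hat\pi_v-\pi_v)(\varphi(v,\cdot))\,dv\right|\le8\sqrt2\,T^2\tau\le\theta .$$
Taking the supremum over $h$, first with $h_1=0$ and then with $h_0=0$, proves Lemma 3.14. ∎

### B.4 Error Accumulation

*Proof of Lemma 3.13.* This is the coupling argument of Du et al., applied to the errors $e_t$.

Define $b_t^*$ like $b_t$, using the ideal actions. Both processes then reduce to the same system (1). The sequences $o^*_{1:t}$ and $v_{1:t}$ determine each other recursively, so $\tilde y_t=b_t^*+\mathbb E[z_t\mid v_{1:t}]$. With $D_t=x_t-x_t^*=b_t-b_t^*$, we get
$$\hat y_t-\tilde y_t=D_t+e_t,\qquad D_{t+1}=A_tD_t+B_t(\hat u_t-u_t^*),\qquad D_0=D_1=0 .$$
Let $\bar e=\max_{t<T}\|e_t\|$.

Under Assumption 3.6, we have $\|D_{t+1}\|\le(C_a+C_bL_g)\|D_t\|+C_bL_g\bar e$. Hence $\|D_t\|\le C_bL_g\Sigma_{ab}\bar e$, and
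$$\|\hat u_t-u_t^*\|\le L_g(1+C_bL_g\Sigma_{ab})\,\bar e .$$
Also $D_t=\sum_{s<t}\Phi_{t,s+1}B_s(\hat u_s-u_s^*)$, so $\|D_t\|\le C_b\Sigma_a\max_s\|\hat u_s-u_s^*\|$. Assumption 3.2 and $\Sigma_a\ge1$ now give $\mathrm{Gap}\le T\Delta_T\bar e$.

Under Assumption 3.10, we have $D_{t+1}=(A_t+B_tG)D_t+B_tGe_t$. Hence $\|D_t\|\le H_T\bar e$ and $\|\hat u_t-u_t^*\|\le\|G\|(1+H_T)\bar e$. Assumption 3.2 gives $\mathrm{Gap}\le T\Delta\bar e$. ∎
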